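\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\op}[1]{[\![#1]\!]}
\DeclareMathOperator{\dist}{dist}

\title{Bounded Control under Multiplicative Noise:\\
Exact Moment Criteria for Lyapunov Stable Systems,\\
Random Jordan Forms and Noisy Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For three classes of linear systems with random coefficients, we determine exactly when bounded controls can keep the state bounded in mean square. The coefficients are modulated by an observed finite irreducible Markov chain, the state is measured, all noises have finite moments of every order, and the additive noise is unbounded in every direction. If the open loop is Lyapunov stable in mean square, the criterion is mean-square stabilizability together with stability of a canonical quotient system in the \emph{third} mean. For a plant in a possibly random Jordan form behind a mean-square stable network, the order three becomes $(2n+1)/k$ for the part of the network that reaches level $k$ of a chain of length $n$. For a fully actuated cascade of $n$ integrators coupled by random signs and fed by a stable scalar loop, it becomes $3(3/2)^{n-1}$. When these criteria hold, every positive control bound, success probability and transmission rate suffices. When they fail, no finite control bound does.
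\end{abstract}

\section{Introduction}

A feedback loop that runs over a shared network has random coefficients. Packet loss and fading make the input matrix random. Random delays, sampling jitter and inner loops closed over lossy links do the same to the system matrix. At the same time actuators saturate, transmissions are costly, and the usual models of process noise are unbounded. Before any performance index is optimized, one has to know whether some admissible controller keeps the variance of the state finite.

For a constant system matrix this question has a long history. Without noise, bounded feedback is globally stabilizing exactly for stabilizable plants of spectral radius at most one \cite{YSS}. Results on critically stable plants with Gaussian noise were reported in \cite{SSW}. Mean-square boundedness of Lyapunov stable plants was proved for a large control bound in \cite{Ramponi} and for every positive bound in \cite{CRHL}. The same class of plants was treated with multiplicative noise on the input and a large control bound in \cite{Amin}, with Bernoulli dropouts and any bound in \cite{MCQ1}, and with a lossy sensor channel in \cite{MCQ3}.

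Mishra, Chatterjee and Quevedo \cite{MCQ2} added sparsity to this picture. Their predictive controller feeds back past dropouts as well as past disturbances, and it is computed from the means and covariances of the random coefficients. They close by suggesting an extension to general multiplicative noise. Without input constraints, second-order data do settle mean-square stabilization of such systems \cite{Costa,Schenato}. With constraints much less is known. Sufficient conditions for the impossibility of stabilization under a power constraint are given in \cite{CK}, and recent work on predictive control with input losses keeps the system matrix constant \cite{TL}. We know of no earlier necessary and sufficient condition for mean-square boundedness under hard input bounds when the system matrix is random.

It turns out that second-order data cannot provide one. A subsystem with multiplicative noise may be stable in mean square and still make excursions with a power-law tail \cite{Kesten}. An excursion of height $M$ displaces a downstream integrator by about $M$. A bounded actuator needs a time of order $M$ to undo this, at a quadratic cost of order $M^3$. The third moment therefore decides whether the second is bounded, much as in queueing theory \cite{KW}. This article turns that mechanism into exact criteria. Under the standing assumptions of \S\ref{s:model}, we prove the following.
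\begin{itemize}[leftmargin=*]
\item A system that is Lyapunov stable in mean square can be kept mean-square bounded by bounded controls if and only if it is mean-square stabilizable and a canonical quotient of it is stable in the third mean (Theorem~\ref{t:lyap}). This also settles every system without nontrivial invariant subspaces (Corollary~\ref{c:irr}).
\item We give an exact criterion for every system with a random Jordan form (Theorem~\ref{t:jordan}). It settles the case of an arbitrary constant plant behind a mean-square stable Markov jump network (Corollary~\ref{c:fixed}). These results, and those above, have versions for every moment of order $r\ge2$.
\item For a fully actuated cascade of $n$ integrators coupled by random signs, the decisive order is exactly $3(3/2)^{n-1}$ (Theorem~\ref{t:cascade}). The order can thus be exponential in the dimension.
\item In all these classes the answer is independent of the control bound, of the probability of successful transmission, and of the fraction of instants at which the controller may transmit.
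\end{itemize}
For systems outside these classes we obtain only necessary conditions (Theorem~\ref{t:nec}).

Several tools are adapted from earlier work: subsampled policies from \cite{Ramponi}, $L^q$ extremal norms from \cite{Protasov}, drift over state-dependent horizons from \cite{MT}, and the last-exit decomposition from \cite{PR}.

The model is described in \S\ref{s:model} and its open-loop structure in \S\ref{s:structure}. The policy is constructed in \S\ref{s:policy}, and the criteria are stated in \S\ref{s:stability}. Examples follow in \S\ref{s:examples} and closing comments in \S\ref{s:epilogue}. All proofs are collected in Appendix~\ref{s:proofs}.

We write $|\cdot|$ for the Euclidean norm and the matrix norm it induces, $\|\cdot\|_\infty$ for the maximum norm of a vector, and $\|X\|_q=(\E|X|^q)^{1/q}$ for finite $q$. The constants $C,c>0$ and $\gamma\in(0,1)$ may change from line to line. A real number $r\ge2$ is fixed throughout, and $r=2$ is the mean-square case.

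\section{Plant Model and Information Pattern}\label{s:model}

We study the system
\begin{equation}\label{e:sys}
x_{t+1}=A_tx_t+\nu_tB_tu_t+w_t,\qquad x_t\in\R^d,\quad u_t\in\R^m,
\end{equation}
under the following assumptions.
\begin{enumerate}[label=(\ref{e:sys}-\alph*),leftmargin=*]
\item The \emph{mode} $\theta_t$ is an irreducible Markov chain on a finite set. Let $\G_t$ be generated by $\theta_0,\dots,\theta_t$ and $(A_s,B_s)_{s<t}$. The conditional law of $(A_t,B_t,\theta_{t+1})$ given $\G_t$ depends only on $\theta_t$, and $A_t,B_t$ have finite moments of all orders. We call $(\theta_t,A_t,B_t)_{t\ge0}$ the \emph{environment}, and write $\PP_i,\E_i$ when $\theta_0=i$.
\item The $\nu_t$ are i.i.d.\ Bernoulli variables with mean $p\in(0,1]$.
\item The $w_t$ are i.i.d.\ with zero mean and finite moments of all orders. They are unbounded in every direction: no half-space contains $w_0$ almost surely. Nondegenerate Gaussian noise is an example.
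\item The environment, $(\nu_t)$ and $(w_t)$ are independent, and $(\theta_0,x_0)$ is deterministic.
\item An \emph{admissible} policy computes $u_t$ from $\G_t$, $(x_s)_{s\le t}$, $(\nu_s)_{s<t}$ and independent random numbers of its own, and obeys $\|u_t\|_\infty\le U$.
\end{enumerate}
A policy is \emph{$\delta$-sparse} if $u_t=0$ outside a schedule, drawn in advance, that contains each instant independently with probability $\delta$.

\begin{definition}
The system \eqref{e:sys} is \emph{weakly $r$-boundable} if $\sup_t\E|x_t|^r<\infty$ for some $U$, some $p$, some initial condition and some admissible policy. It is \emph{strongly $r$-boundable} if for all $U>0$, all $p,\delta\in(0,1]$ and every initial condition, this bound is achieved by an admissible $\delta$-sparse policy.
\end{definition}

We call the system \emph{stabilizable} if there are matrices $K_i$ such that all solutions of $x_{t+1}=(A_t+B_tK_{\theta_t})x_t$ tend to zero in mean square. This is the usual unconstrained notion \cite{Costa}, and it involves neither $U$ nor $p$.

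\begin{remark}\label{r:sparse}
Skipping the instants outside the schedule has the same effect as replacing $p$ by $p\delta$. To prove strong boundability it is therefore enough to treat $\delta=1$ and all $p$.
\end{remark}

\begin{remark}
Fading, multiple channels and Markovian losses with an observed channel state can be placed in $B_t$. Delay lines, buffers and inner loops add coordinates to the state. The unboundedness of $w_t$ is used only to prove necessity, so our sufficient conditions also apply when some coordinates carry no additive noise.
\end{remark}

\begin{remark}
Acknowledgements do not affect which systems can be bounded. Given an admissible policy, draw $u_t$ instead from its conditional law given $(\theta_t,x_t)$. By induction on $t$, the law of $(\theta_t,x_t,u_t)$ is unchanged \cite{DS}.
\end{remark}

\section{Open-Loop Structure}\label{s:structure}

Put $\Pi_{t,s}=A_{t-1}\cdots A_s$ and $\Pi_t=\Pi_{t,0}$. The \emph{free response} from $x$ is $\Pi_tx$. For a matrix $M$ determined by the environment and $q\ge1$, let
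\[
\op{M}_q=\max_i\max_{|v|=1}\bigl(\E_i|Mv|^q\bigr)^{1/q}.
\]
The Markov property makes $\op{\Pi_t}_q$ submultiplicative in $t$, so we may define
\[
\varrho_q=\lim_{t\to\infty}\op{\Pi_t}_q^{1/t}=\inf_{t\ge1}\op{\Pi_t}_q^{1/t}.
\]
The open loop is \emph{$q$-stable} if $\varrho_q<1$. Equivalently, $\E_i|\Pi_tv|^q\to0$ for all $i$ and $v$. It is \emph{Lyapunov stable in the $r$-th mean} if $\sup_t\op{\Pi_t}_r<\infty$. By H\"older's inequality, $\varrho_q$ is nondecreasing in $q$ and
\begin{equation}\label{e:interp}
\varrho_q\le\varrho_{q_0}^{1-\lambda}\varrho_{q_1}^{\lambda}
\qquad\text{if }\ \frac1q=\frac{1-\lambda}{q_0}+\frac{\lambda}{q_1},\quad 0<\lambda<1 .
\end{equation}
Hence a $q$-stable system is $q'$-stable for some $q'>q$.

A family of subspaces $(S_i)$, indexed by the modes, is \emph{invariant} if $A_0S_i\subset S_{\theta_1}$ holds $\PP_i$-almost surely for each $i$. It induces a restricted system and a quotient system, whose dimensions may depend on the mode. All our definitions apply to these systems too.

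A system with matrices $O_t$ and products $O_{t,s}$ is \emph{neutral} if its products are almost surely bounded by one constant, and $\E_i|O_{t,0}v|\to0$ only for $v=0$. Random orthogonal matrices are an example. Neutral systems take the place of eigenvalues on the unit circle.

\begin{definition}\label{d:jordan}
The system has a \emph{random Jordan form} if, in suitable mode-dependent linear coordinates $x=(\xi,z,y)$, the free response satisfies
\begin{equation}\label{e:jordan}
\begin{aligned}
\xi_{t+1}&=D_t\xi_t+D_t'z_t+D_t''y_t,\\
z^{b,k}_{t+1}&=O^b_t\bigl(z^{b,k}_t+z^{b,k-1}_t\bigr)+C^{b,k}_ty_t,\qquad k=1,\dots,n_b,\quad z^{b,0}=0,\\
y_{t+1}&=F_ty_t,
\end{aligned}
\end{equation}
where $(D_t)$ and $(F_t)$ are $r$-stable, $b$ ranges over a finite set, and each $(O^b_t)$ is neutral. We call $y$ the \emph{network state}, $z^b$ a \emph{chain} of length $n_b$, and the vector $z^{b,k}$ its $k$-th \emph{level}. Any of $\xi,z,y$ may be absent.
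\end{definition}

The blocks in \eqref{e:jordan} may be arbitrarily correlated, and $B_t$ is unrestricted. We write $J$ for the map $(Jz)^k=z^k+z^{k-1}$ on a chain. It commutes with the levelwise action of $O^b_t$.

Some network states have no lasting effect on a chain. Call $y$ \emph{removable at $(b,k)$} in mode $i$ if there is a $z$ such that, under $\PP_i$, the levels $1,\dots,k$ of chain $b$ in the free response from $(0,z,y)$ tend to zero in the $r$-th mean. These states form a subspace $Y_i^{b,k}$.

\begin{lemma}\label{l:remove}
Each family $Y^{b,k}$ is invariant for $(F_t)$. There are matrices $\Gamma_i^{b,k}$ such that, after $z^{b,k}$ is replaced by $z^{b,k}-\Gamma^{b,k}_{\theta}y$, the equations keep the form \eqref{e:jordan} and $C_t^{b,k}$ vanishes on $Y^{b,k}_{\theta_t}$.
\end{lemma}

We denote by $\hat y^{b,k}$ the class of $y$ modulo $Y^{b,k}$, and by $F^{b,k}$ the quotient system that it obeys. This is the part of the network that reaches the first $k$ levels of chain $b$.

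\section{Control Policy}\label{s:policy}

Consider a stabilizable system with a random Jordan form, in the coordinates of Lemma~\ref{l:remove}. The policy has two stages. The inner stage uses the real input to imitate a small displacement of the state in any desired direction.

\begin{lemma}\label{l:actuate}
For every $\eta>0$ there are an integer $L$ and bounded $\G_s$-measurable matrices $H_s$, $0\le s<L$, such that
$R=\Pi_L+\sum_{s<L}\Pi_{L,s+1}B_sH_s$
satisfies $\E_i|R|\le\eta$ for all $i$.
\end{lemma}

At each multiple $t$ of $L$ the controller selects a displacement $f_t$. It then sends $u_{t+s}=-p^{-1}H_sf_t$ for $0\le s<L$, with $H_s$ evaluated on the environment from time $t$ onwards. If $R_t$ is the corresponding copy of $R$, then
\begin{equation}\label{e:block}
x_{t+L}=\Pi_{t+L,t}(x_t+f_t)-R_tf_t+\sum_{s=t}^{t+L-1}\Pi_{t+L,s+1}\tilde w_s,
\qquad \tilde w_s=w_s+(\nu_s-p)B_su_s .
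\end{equation}
The outer stage plans displacements that would bring each chain to rest.

\begin{lemma}\label{l:plan}
Let $T\ge nL$ be a multiple of $L$, and let $z$ be a state of a chain of length $n$ with $|z^k|\le aT^k$ for all $k$. There are vectors $\phi_j$, $0\le j<T/L$, supported on the first level and linear in $z$, such that
\[
J^Tz+\sum_jJ^{T-jL}\phi_j=0,\qquad |\phi_j|\le CLa,
\]
where $C$ depends only on $n$.
\end{lemma}

Fix $a,a'>0$ and $T_*\ge L\max_bn_b$, and measure the size of chain $b$ by
\[
\rho_b(x)=\max_{k\le n_b}\ \max\bigl\{|z^{b,k}|/a,\ |\hat y^{b,k}|/a'\bigr\}^{1/k}.
\]
Starting at $\tau=0$, each chain repeats the following steps on its own sequence of \emph{windows}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $T$ be the least multiple of $L$ that is at least $\max\{\rho_b(x_\tau),T_*\}$. Compute the vectors $\phi_j$ of Lemma~\ref{l:plan} for $z^b_\tau$.
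\item At time $\tau+jL$, $0\le j<T/L$, request the displacement $O^b_{\tau+jL,\tau}\phi_j$ of chain $b$.
\item Replace $\tau$ by $\tau+T$.
\end{enumerate}
The displacement $f_t$ is the sum of the requests. Thus
\begin{equation}\label{e:fbound}
|f_t|\le C_0La,
\end{equation}
where $C_0$ depends only on the system. The policy is admissible once $a$ is small enough.

\section{Stability Criteria}\label{s:stability}

The assumptions of \S\ref{s:model} are in force throughout. We begin with two conditions that need no structural hypothesis.

\begin{theorem}\label{t:nec}
If \eqref{e:sys} is weakly $r$-boundable, then it is stabilizable and $\varrho_r\le1$.
\end{theorem}

These are the natural counterparts of the conditions in \cite{YSS}. The next three theorems show what has to be added to them.

\begin{theorem}\label{t:jordan}
Suppose that \eqref{e:sys} has a random Jordan form. The following are equivalent.
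\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item The system is weakly $r$-boundable.
\item The system is strongly $r$-boundable.
\item The system is stabilizable, and $F^{b,k}$ is $\dfrac{n_br+1}{k}$-stable for every chain $b$ and every $k\le n_b$.
\end{enumerate}
Under {\rm(iii)} the policy of \S\ref{s:policy}, with suitable parameters, keeps the $r$-th moment bounded.
\end{theorem}

For Lyapunov stable systems no normal form has to be assumed. Define
\[
S_i=\{v:\E_i|\Pi_tv|^r\to0\},\qquad
Z_i=\Bigl\{v:\ \sup_t\dist(\Pi_tv,S_{\theta_t})\in L^\infty(\PP_i)\Bigr\}.
\]

\begin{theorem}\label{t:lyap}
Suppose that the open loop is Lyapunov stable in the $r$-th mean. Then weak and strong $r$-boundability are equivalent. They hold if and only if the system is stabilizable and
\begin{equation}\label{e:third}
\E_i\dist(\Pi_tv,Z_{\theta_t})^{r+1}\longrightarrow0\qquad\text{for all $i$ and $v$.}
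\end{equation}
\end{theorem}

In a Jordan chain each level drives the next through a constant gain. A gain of zero mean leads to very different orders. Let $x=(y,z^1,\dots,z^n)\in\R^{n+1}$ and $B_t=I$, and let the free response be
\begin{equation}\label{e:cascade}
y_{t+1}=\mu_ty_t,\qquad z^l_{t+1}=z^l_t+\omega^l_tz^{l-1}_t\quad(1\le l\le n),\qquad z^0=y .
\end{equation}
Here the $\mu_t$ are i.i.d.\ with $\E\mu_0^2<1$, the $\omega_t^l$ are uniform random signs, and all these variables are independent.

\begin{theorem}\label{t:cascade}
For the cascade \eqref{e:cascade}, weak and strong $2$-boundability are equivalent. They hold if and only if $\E|\mu_0|^{\beta}<1$, where $\beta=3(3/2)^{n-1}$.
\end{theorem}

\begin{corollary}\label{c:irr}
Suppose that the only invariant families are $\{0\}$ and $\R^d$. Then weak and strong $r$-boundability are equivalent. They hold if and only if the open loop is $r$-stable, or it is neutral and the system is stabilizable.
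\end{corollary}

\begin{corollary}\label{c:fixed}
Let $A_t=\left[\begin{smallmatrix}A&C_t\\0&F_t\end{smallmatrix}\right]$, where $A$ is constant and $(F_t)$ is $r$-stable. If the spectral radius of $A$ exceeds one, the system is not weakly $r$-boundable. Otherwise Theorem~\ref{t:jordan} applies, and the chains are the real Jordan blocks of $A$ on the unit circle. If, in addition, the products of $(F_t)$ are bounded by a constant, then {\rm(iii)} reduces to stabilizability.
\end{corollary}

\begin{remark}
For a constant Lyapunov stable matrix, as in \cite{MCQ2}, we have $Z_i=\R^d$. Condition \eqref{e:third} then holds trivially, whatever the law of $B_t$. This is why it does not appear in earlier work.
\end{remark}

\begin{remark}
For a single chain, which includes the Lyapunov stable case, the proof yields stability constraints for predictive control. On each window it uses only the input bound and the terminal inequalities \eqref{e:terminal} below. These are convex in controls written as functions of the past environment, dropouts and disturbances, and the policy of \S\ref{s:policy} shows that they are feasible. Any convex cost, such as the sparsity-promoting cost of \cite{MCQ2}, may be optimized subject to them without loss of stability. The horizon depends on the state, and we make no claim about computational cost.
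\end{remark}

\section{Examples}\label{s:examples}

Let $B_t=I$, and let a scalar loop feed a chain of $n$ integrators:
\[
y_{t+1}=\mu_ty_t,\qquad z^k_{t+1}=z^k_t+z^{k-1}_t\quad(1\le k\le n),\qquad z^0=y .
\]
Assume that the $\mu_t$ are i.i.d.\ and not constant, with $\E\mu_0^2<1$. The system is stabilizable, since the input can cancel the right-hand side of each $z$-equation. The first level converges to $z^1_0+y_0\Sigma$, where $\Sigma=1+\mu_0+\mu_0\mu_1+\cdots$. If $\Sigma$ were a constant $c$, then $c=1+\mu_0c$ would force $\mu_0$ to be constant. Hence only $y=0$ is removable. By Theorem~\ref{t:jordan}, bounded controls achieve mean-square boundedness if and only if
\[
\E|\mu_0|^{2n+1}<1 .
\]
Two cases are worth recording.
\begin{enumerate}[leftmargin=*]
\item Let $y$ be an unstable mode with pole $\lambda$, regulated by its own deadbeat controller over a link with loss probability $\bar p\in(0,1)$. Then $\mu_t=\lambda$ with probability $\bar p$, and $\mu_t=0$ otherwise. The loop is mean-square stable under the classical condition $\bar p<|\lambda|^{-2}$ \cite{Schenato}. Once it feeds $n$ integrators with bounded inputs, the critical loss probability falls to $|\lambda|^{-(2n+1)}$.
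\item Let $n=1$, and let $\mu_0$ have mean zero and standard deviation $0.9$. If $\mu_0=\pm0.9$, then $\E|\mu_0|^3=0.729$, and arbitrarily weak and sparse controls suffice. If $\mu_0$ is Gaussian, then $\E|\mu_0|^3=0.729\sqrt{8/\pi}>1$, and every bounded controller fails. Both systems are stabilizable and Lyapunov stable in mean square, and their coefficients have the same means and covariances.
\end{enumerate}

\section{Epilogue}\label{s:epilogue}

In the classes studied here, the control bound, the success probability $p$ and the transmission rate have no bearing on whether the variance can be kept finite. Beyond stabilizability, what matters is the stability of higher moments of the subsystems that feed the marginal modes. We have not found the decisive orders for arbitrary triangular systems, in which constant and zero-mean couplings are mixed and stable blocks lie between neutral ones. Theorem~\ref{t:cascade} shows that any general formula must allow exponentially large orders. Hidden modes and noisy measurements are also left open.

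\appendix
\section{Proofs}\label{s:proofs}

A quantity is \emph{known at time $s$} if it is determined by $\G_s$, $(\nu_t,w_t)_{t<s}$ and the controller's random numbers. We use three facts repeatedly.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If $M$ is a function of the environment from time $s$ onwards and $v$ is known at time $s$, then $\|Mv\|_q\le\op{M}_q\|v\|_q$. In particular, a $q$-stable system driven by adapted inputs bounded in $L^q$ has a state bounded in $L^q$.
\item For martingale differences $\Delta_s$ in a Euclidean space and $1<q<\infty$, the $L^q$ norms of $\sum_s\Delta_s$, of the largest partial sum, and of $(\sum_s|\Delta_s|^2)^{1/2}$ agree up to constant factors \cite{Burk}. For $q\ge2$ this gives
\[
\sum_s\|\Delta_s\|_q^q\le C\Bigl\|\sum_s\Delta_s\Bigr\|_q^q,\qquad
\Bigl\|\sum_s\Delta_s\Bigr\|_q^2\le C\sum_s\|\Delta_s\|_q^2 .
\]
\item Let $\sup_t\op{\Pi_t}_r<\infty$. By (F1), $\inf_t\|\Pi_tv\|_r=0$ implies $\|\Pi_tv\|_r\to0$. If this happens only for $v=0$, then $\|\Pi_tv\|_r\ge c|v|$ for all $t$, all $v$ and all initial modes. Indeed, $v\mapsto\inf_t\|\Pi_tv\|_r$ is then Lipschitz and positive on the unit sphere.
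\end{enumerate}

\subsection{Necessary conditions}

Consider the noise-free system $x_{t+1}=A_tx_t+B_tu_t$ with $\G_t$-measurable controls satisfying $\|u_t\|_\infty\le2U$. Let $V_i(v)$ be the infimum of $\sum_{t\ge0}\E_i|x_t|^r$ when $x_0=v$, and let $V^N_i(v)$ be the infimum of the first $N$ terms. These functions are convex in $v$. The controls form a weakly compact set on which the truncated costs are weakly lower semicontinuous. Hence $V^N\uparrow V$, and the infimum is attained. Along an optimal trajectory of finite cost, the Markov property gives
\begin{equation}\label{e:tail}
\E V_{\theta_t}(x_t)\le\sum_{s\ge t}\E|x_s|^r\longrightarrow0 .
\end{equation}

\begin{lemma}\label{l:impulse}
If \eqref{e:sys} is weakly $r$-boundable with control bound $U$, then $V$ is finite everywhere.
\end{lemma}

\begin{proof}
Let $\mathcal H_s$ be generated by the whole environment, all dropouts, the controller's random numbers and $w_0,\dots,w_{s-1}$. Put $\Delta_sX=\E[X\mid\mathcal H_{s+1}]-\E[X\mid\mathcal H_s]$. Then
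\[
\Delta_sx_{s+1}=w_s,\qquad \Delta_sx_{t+1}=A_t\Delta_sx_t+B_t\,\nu_t\Delta_su_t\quad(t>s).
\]
The conditional expectations only integrate out additive noise. So $\nu_t\Delta_su_t$ depends on the environment only through $\G_t$, and it is bounded by $2U$. Freeze $\G_{s+1}$ and all variables other than the environment. Then $(\Delta_sx_t)_{t>s}$ is a trajectory of the noise-free system, and therefore
\[
\sum_{t=s+1}^{s+N}\E|\Delta_sx_t|^r\ge\E V^N_{\theta_{s+1}}(w_s).
\]
By (F2), $\sum_s\E|\Delta_sx_t|^r\le C\E|x_t|^r\le C'$ for every $t$. Summing over $s<T$ gives $\sum_{s<T}\E V^N_{\theta_{s+1}}(w_s)\le C'(T+N)$. Divide by $T$, and let first $T$ and then $N$ tend to infinity. This yields $\sum_i\pi_i\E V_i(w_0)\le C'$, where $\pi>0$ is the stationary law of the mode. Thus the convex set $\{V_i<\infty\}$ contains $w_0$ almost surely. It lies in no half-space, so it is $\R^d$.
\end{proof}

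The next lemma applies to the system and to each of its quotients.

\begin{lemma}\label{l:eigen}
Let $\beta\ge2$ and $\varrho=\varrho_\beta$.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item If $\varrho\ge1$, there are seminorms $\N_i$, not all zero, with $\E_i\N_{\theta_1}(A_0v)^\beta=\varrho^\beta\N_i(v)^\beta$.
\item Suppose that from every initial condition some noise-free trajectory with $\|u_t\|_\infty\le2U$ has $\E|x_t|^\beta\to0$. Then $\varrho\le1$. If also $\varrho_1<1$, then $\varrho<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $0<\lambda<\varrho^{-\beta}$ define norms by $\N_i^\lambda(v)^\beta=c_\lambda\sum_t\lambda^t\E_i|\Pi_tv|^\beta$. Choose $c_\lambda$ so that their maximum over all modes and unit vectors is one. Since $\op{\Pi_t}_\beta\ge\varrho^t$, we have $c_\lambda\to0$ as $\lambda\uparrow\varrho^{-\beta}$. Moreover,
\[
\N_i^\lambda(v)^\beta=c_\lambda|v|^\beta+\lambda\,\E_i\N^\lambda_{\theta_1}(A_0v)^\beta .
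\]
The norms are $1$-Lipschitz. Pass to a locally uniformly convergent subsequence and use dominated convergence.

(b) Suppose that $\varrho>1$, or that $\varrho=1$ and $\varrho_1<1$. Put $\beta'=\beta-\frac12$. In both cases
\begin{equation}\label{e:gap}
\varrho_{\beta'}^{\,\beta-1}<\varrho^\beta,
\end{equation}
by monotonicity in the first and by \eqref{e:interp} in the second. Choose $i,v$ with $\N_i(v)=1$, and suppress the mode index. Let $h_t=\N(\Pi_tv)$, so that $\E_ih_t^\beta=\varrho^{\beta t}$. The assumed trajectory from $Mv$ satisfies
\[
Mh_t\le\N(x_t)+\sum_{s=1}^{t}\N(\Pi_{t,s}B_{s-1}u_{s-1}).
\]
Multiply by $\varrho^{-\beta t}h_t^{\beta-1}$ and take expectations. Use H\"older's inequality, conditionally on $\G_s$ in the $s$-th summand, and then part (a). This gives
\begin{align*}
M&\le\varrho^{-t}\|\N(x_t)\|_\beta+\sum_{s\ge1}\varrho^{-\beta s}\,\E_i\bigl[h_s^{\beta-1}\N(B_{s-1}u_{s-1})\bigr]\\
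&\le\|x_t\|_\beta+CU\sum_{s\ge1}\varrho^{-\beta s}\op{\Pi_s}_{\beta'}^{\beta-1}.
\end{align*}
The second step uses $\beta-1<\beta'$ and the moments of $B_{s-1}$. The series converges by \eqref{e:gap} and does not depend on $M$. Letting $t\to\infty$ gives a contradiction for large $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nec}]
Lemmas~\ref{l:impulse} and~\ref{l:eigen} give $\varrho_r\le1$. Since $r\ge2$, there is also a $T$ such that the optimal controls achieve $\E|x_T|^2\le1/(2d)$ from every mode and every standard basis vector. Linear combinations of these controls give $\E|x_T|^2\le|x_0|^2/2$ for all $x_0$. Repeating them gives $\sum_t\E(|x_t|^2+|u_t|^2)\le C|x_0|^2$.

The unconstrained finite-horizon values of this cost are therefore bounded increasing quadratic forms. Their limits satisfy
\[
W_i(v)=|v|^2+\min_u\bigl\{|u|^2+\E_iW_{\theta_1}(A_0v+B_0u)\bigr\}.
\]
The minimizer has the form $u=K_iv$. Under this feedback $\sum_t\E_i|x_t|^2\le W_i(x_0)$, so the system is stabilizable.
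\end{proof}

\subsection{The free response of a chain}

Fix a chain of length $n$ and omit the index $b$. The superscript $\le k$ selects its first $k$ levels.

\begin{proof}[Proof of Lemma~\ref{l:remove}]
For the free response from $x=(\xi,z,y)$ put $\zeta_t=J^{-t}z_t$. Then $\zeta_{t+1}=O_t\zeta_t+J^{-t-1}C_ty_t$. The matrices $J^{-t}$ grow polynomially and $(F_t)$ is $r$-stable, so
\begin{equation}\label{e:settle}
\|\zeta_t-O_{t,s}\zeta_s\|_r\le C\gamma^s|y|\qquad(t\ge s).
\end{equation}
In each initial mode define the seminorm $\sigma_k(x)=\limsup_t\|\zeta_t^{\le k}\|_r$. By neutrality and (F3), the $L^r$ norms of $O_{t,s}\zeta^{\le k}_s$ and $\zeta_s^{\le k}$ are comparable. Hence
\begin{equation}\label{e:twosided}
c\,\sigma_k(x)-C\gamma^s|y|\le\|\zeta_s^{\le k}\|_r\le C\sigma_k(x)+C\gamma^s|y|\qquad(s\ge0).
\end{equation}

If $\sigma_k(x)=0$, then $z_t^{\le k}$ decays exponentially in $L^r$. Otherwise let $l\le k$ be least with $\sigma_l(x)>0$. The earlier levels of $\zeta_t$ decay exponentially, so $\|z_t^l-\zeta^l_t\|_r\to0$, and $z_t^l$ does not tend to zero. Thus $\sigma_k(x)=0$ exactly when $\|z_t^{\le k}\|_r\to0$, and then $\sum_t\E|z_t^{\le k}|^r<\infty$. Conditioning this sum on $\G_1$ shows that $\ker\sigma_k$ is an invariant family. Its projection on the network coordinates is $Y^k$, which is therefore invariant.

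By \eqref{e:twosided} with $s=0$, we have $\sigma_k(0,z,0)\ge c|z^{\le k}|$. So for $y\in Y_i^k$ there is a unique $z^{\le k}$ with $\sigma_k(0,z,y)=0$. Let $\Gamma_i^ky$ be its $k$-th level, and extend $\Gamma^k_i$ linearly to all $y$. The spaces $Y_i^k$ decrease with $k$, and uniqueness shows that this $z^{\le k}$ is $(\Gamma_i^1y,\dots,\Gamma_i^ky)$. The substitution changes only the couplings from $y$, and afterwards
\[
\ker\sigma_k=\{x:z^{\le k}=0,\ y\in Y^k\}.
\]
Invariance of this family forces $C^k_t$ to vanish on $Y^k_{\theta_t}$.
\end{proof}

\begin{lemma}\label{l:cost}
With $\beta=(nr+1)/k$, we have $V_i(x)\ge c|\hat y^k|^\beta$ for all $i$ and $x$.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_k(x)$. The linear map $x\mapsto\hat y^k$ vanishes on $\ker\sigma_k$, so $|\hat y^k|\le C\sigma$. It suffices to show $V_i(x)\ge c\sigma^\beta$. We have $V_i(x)\ge|x|^r$, $\sigma\le C|x|$ and $\beta>r$. This settles the case where $\sigma$ is at most a fixed $\sigma_0$, and the case $|y|^r\ge\sigma^\beta$.

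In the remaining case put $T=\lfloor\varepsilon\sigma^{1/k}\rfloor$, with $\varepsilon$ chosen below. If $\sigma_0$ is large in terms of $\varepsilon$, then $T$ is large and $\gamma^T|y|\le1$. For $T\le t<2T$, \eqref{e:settle} and (F3) show that the last level of the free response satisfies
\[
\|z_t^n\|_r\ge c\,\Bigl\|\sum_{l=1}^n\binom{t}{n-l}\zeta_T^l\Bigr\|_r-CT^{n-1}.
\]
The functions $s\mapsto T^{-j}\binom{sT}{j}$, $0\le j<n$, converge uniformly on $[1,2]$ to the linearly independent functions $s^j/j!$. Hence, for large $T$ and arbitrary vectors $v^l$,
\[
\frac1T\sum_{t=T}^{2T-1}\Bigl|\sum_l\binom{t}{n-l}v^l\Bigr|^r\ge c\max_l\bigl(T^{n-l}|v^l|\bigr)^r .
\]
Combining these two bounds with \eqref{e:twosided}, we obtain
\[
\Bigl(\frac1T\sum_{t=T}^{2T-1}\E|z^n_t|^r\Bigr)^{1/r}\ge cT^{n-k}\sigma-CT^{n-1}\ge(c\varepsilon^{-k}-C)T^n .
\]
Every free response has $\|z_t\|_r\le C(1+t)^{n-1}|x_0|$. By (F1), a control bounded by $2U$ therefore changes $z_t^n$ by at most $CT^n$ in $L^r$ for $t<2T$. None of these constants depends on $\varepsilon$. For small $\varepsilon$ we conclude that $V_i(x)\ge cT^{nr+1}\ge c'\sigma^\beta$.
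\end{proof}

\subsection{Auxiliary results for the policy}

\begin{proof}[Proof of Lemma~\ref{l:actuate}]
Let $\Psi_s$ be the transition matrix from time $0$ to time $s$ under a stabilizing feedback. For $H_s=K_{\theta_s}\Psi_s$ we get $R=\Psi_L$, and $\E_i|\Psi_L|\le\eta/2$ for large $L$. Now replace $H_s$ by zero whenever $|H_s|>M$. By dominated convergence this changes $R$ by at most $\eta/2$ in $L^1$ when $M$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:plan}]
Let $N=T/L$. The required identity reads $\sum_j\binom{-jL}{k-1}\phi_j=-z^k$ for $1\le k\le n$. The polynomials $\binom{-t}{l}$ and $t^l$, $0\le l<n$, are related by a fixed triangular change of basis. So the identity is equivalent to
\[
\frac1N\sum_{j<N}(j/N)^l\phi_j=v_l\quad(0\le l<n),\qquad\text{where}\quad
|v_l|\le\frac{CaT^{l+1}}{NT^l}=CLa .
\]
Take $\phi_j$ to be a polynomial of degree less than $n$ in $j/N$. Its coefficients solve a linear system with matrix $\bigl(N^{-1}\sum_j(j/N)^{l+l'}\bigr)_{l,l'}$. This matrix is invertible for $N\ge n$ and converges to the Hilbert matrix. Its inverse is therefore bounded uniformly in $N$.
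\end{proof}

The residual $R$ in \eqref{e:block} is small only in $L^1$. The next lemma shows that its time average is small in higher moments as well.

\begin{lemma}\label{l:lln}
Let $q\ge2$, and let $X\ge0$ be a function of the environment with $\E_iX^q<\infty$ for all $i$. Let $X_j$ be the same function of the environment from time $jL$ onwards. Then, from every initial mode,
\[
\limsup_{N\to\infty}\Bigl\|\frac1N\sum_{j<N}X_j\Bigr\|_q\le\max_i\E_iX .
\]
\end{lemma}

\begin{proof}
Under each $\PP_i$ we have $\E_i[X\mid\G_{hL}]\to X$ in $L^q$ as $h\to\infty$. We may therefore assume that $X$ is $\G_{hL}$-measurable. Along each residue class of $j$ modulo $h$, the variables $X_j-\E_{\theta_{jL}}X$ are martingale differences bounded in $L^q$. By (F2) their sum is $O(\sqrt N)$ in $L^q$.
\end{proof}

\begin{lemma}\label{l:window}
Let time be divided into consecutive windows of lengths $T_0,T_1,\ldots\ge1$, each known at its start, with $T_0$ deterministic. Suppose that $\|T_{j+1}\|_Q\le T_j/2+c_0$, conditionally on the history at the start of window $j$. Let $T(t)$ be the length of the window containing $t$. Then $\sup_t\E\,T(t)^\alpha<\infty$ for $0<\alpha<Q-1$.
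\end{lemma}

\begin{proof}
Call a window short if its length is at most $M=\max\{4c_0,T_0\}$, and long otherwise. After a short window the next length has conditional $L^Q$ norm at most $M$. After a long window of length $T_j$ this norm is at most $3T_j/4$.

If a short window starts at time $s$, let $\Sigma_s$ be the total length of that window and of the run of long windows that follows it. Otherwise put $\Sigma_s=0$. Minkowski's inequality gives $\|\Sigma_s\|_Q\le M+M\sum_{j\ge0}(3/4)^j=5M$. If $s\le t$ is the last starting time of a short window, then $\Sigma_s\ge\max\{T(t),\,t-s+1\}$. Hence
\[
\E\,T(t)^\alpha\le\sum_{s\le t}\E\bigl[\Sigma_s^\alpha;\ \Sigma_s\ge t-s+1\bigr]\le(5M)^Q\sum_{h\ge1}h^{\alpha-Q}<\infty .\qedhere
\]
\end{proof}

\subsection{Proofs of the criteria}

\begin{proof}[Proof of Theorem~\ref{t:jordan}]
Clearly (ii) implies (i).

\smallskip\noindent\emph{(i) implies (iii).} Stabilizability follows from Theorem~\ref{t:nec}. Let $\beta=(n_br+1)/k$. By Lemmas~\ref{l:impulse} and~\ref{l:cost} and by \eqref{e:tail}, the optimal noise-free trajectory from any initial condition has $\E|\hat y_t^{b,k}|^\beta\to0$. The system $F^{b,k}$ is a quotient of an $r$-stable system, so it is $1$-stable. By Lemma~\ref{l:eigen}(b) it is $\beta$-stable.

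\smallskip\noindent\emph{(iii) implies (ii).} By Remark~\ref{r:sparse} we may take $\delta=1$. Use the policy of \S\ref{s:policy}, with $a$ small enough for admissibility. Fix a chain and omit its index. By \eqref{e:interp} there is a $Q>nr+1$ such that $F^k$ is $q_k$-stable for every $k\le n$, where $q_k=Q/k>r$.

By Lemma~\ref{l:remove}, $C^l_sy_s$ depends on $y_s$ only through $\hat y_s^l$. The free response is therefore
\[
z_t^k=O_{t,0}(J^tz_0)^k+\sum_{l\le k}\sum_{s<t}\binom{t-s-1}{k-l}O_{t,s+1}C^l_s\hat y^l_s .
\]
Since $q_l\ge q_k$ for $l\le k$, the norms of the maps $\hat y^l_0\mapsto C_s^l\hat y_s^l$ are summable over $s$ in $L^{q_k}$. So there is a function $\Lambda_k$ of the environment, with $\E_i\Lambda_k^{q_k}<\infty$ for all $i$, such that every free response satisfies
\begin{equation}\label{e:free}
|z_t^k|\le\Lambda_k\sum_{l\le k}(1+t)^{k-l}\bigl(|z_0^l|+|\hat y_0^l|\bigr)\qquad(t\ge0).
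\end{equation}

Consider a window $[\tau,\tau+T)$ of our chain, and condition on the history at time $\tau$. By construction $|z_\tau^l|\le aT^l$ and $|\hat y^l_\tau|\le a'T^l$. Iterating \eqref{e:block} splits $z^k_{\tau+T}$ into four contributions. The constants $C$ below do not depend on $\eta,L,a,a'$ or $T$.
\begin{enumerate}[leftmargin=*]
\item \emph{The initial chain state and the displacements.} They contribute the $k$-th level of
\[
O_{\tau+T,\tau}\Bigl(J^Tz_\tau+\sum_jJ^{T-jL}\phi_j\Bigr)=0 .
\]
The free responses of displacements of other chains do not enter this chain.
\item \emph{The initial network state.} By \eqref{e:free} it contributes at most $Ca'T^k$ in $L^{q_k}$.
\item \emph{The noise.} Conditionally on the whole environment, the $\tilde w_s$ are martingale differences. Also $|\tilde w_s|\le|w_s|+CU|B_s|$. By (F2), (F1) and \eqref{e:free}, they contribute at most $CT^{k-1/2}$ in $L^{q_k}$.
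\item \emph{The residuals $R_tf_t$.} Let $X$ be the product of $|R|$ and of $\Lambda_k$ evaluated from time $L$ onwards. Conditioning on $\G_L$ gives $\E_iX\le C\eta$ and $\E_iX^{q_k}<\infty$. By \eqref{e:fbound} and \eqref{e:free}, the residuals contribute at most $CLaT^{k-1}\sum_{j<T/L}X_j$ pathwise, where the shifts are counted from $\tau$. By Lemma~\ref{l:lln}, the $L^{q_k}$ norm of this bound is at most $Ca(\eta+o(1))T^k$ as $T\to\infty$.
\end{enumerate}
Since $F^k$ is $q_k$-stable and the control is bounded, (F1) also gives
\[
\|\hat y^k_{\tau+T}\|_{q_k}\le C\gamma^Ta'T^k+C .
\]

Put $\bar n=\max_bn_b$ and $\kappa=(4\bar n)^{-\bar n}$. We choose the parameters, for all chains at once, in the following order. First take $\eta$ with $C\eta\le\kappa/3$; this fixes $L$ and $H_s$. Next take $a$ small enough for admissibility, and then $a'$ with $Ca'\le\kappa a/3$. Finally take $T_*$ large. On every window we then have
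\begin{equation}\label{e:terminal}
\|z^k_{\tau+T}\|_{q_k}\le\kappa aT^k,\qquad\|\hat y^k_{\tau+T}\|_{q_k}\le\kappa a'T^k\qquad(1\le k\le n).
\end{equation}
Each of the $2n$ quantities whose maximum is $\rho(x_{\tau+T})$ thus has $L^Q$ norm at most $\kappa^{1/k}T\le T/(4\bar n)$. So the length of the next window has $L^Q$ norm at most $T/2+T_*+L$. As $nr<Q-1$, Lemma~\ref{l:window} gives $\sup_t\E\,T(t)^{nr}<\infty$.

Whether a window contains $t$ is known at its start $\tau$. Apply \eqref{e:free} to $x_\tau$ and to each input $\nu_sB_su_s+w_s$ with $\tau\le s<t$. Conditionally on the history at $\tau$, this gives $\|z_t^k\|_r\le CT(t)^k$. Hence every chain is bounded in $L^r$. By (F1), so are $y_t$ and then $\xi_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lyap}]
We construct a random Jordan form with one chain of length one.

\smallskip\noindent\emph{The stable part.} If $v\in S_i$, Fatou's lemma gives $\liminf_t\E_i[\,|\Pi_tv|^r\mid\G_1]=0$ almost surely. By (F3), $A_0v\in S_{\theta_1}$. So $S$ is invariant, and the restriction to it is $r$-stable.

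Let $\hat\Pi_t$ be the products of the quotient by $S$. Suppose that $\|\hat\Pi_t\hat v\|_r\to0$ for the class $\hat v$ of a vector $v$. Splitting $\Pi_tv$ orthogonally along $S_{\theta_t}$ gives
\[
\|\Pi_{t+h}v\|_r\le C\gamma^h\|\Pi_tv\|_r+C\|\hat\Pi_t\hat v\|_r,
\]
so $\hat v=0$. By (F3), therefore, $c|\hat v|\le\|\hat\Pi_t\hat v\|_r\le C|\hat v|$ for all $t$ and $\hat v$. If $\tau$ is the first time at which $|\hat\Pi_t\hat v|>M$, the Markov property yields
\[
C^r|\hat v|^r\ge\E_i|\hat\Pi_t\hat v|^r\ge c^rM^r\,\PP_i(\tau\le t).
\]
Hence almost every orbit in the quotient is bounded.

\smallskip\noindent\emph{The neutral part.} The family $Z$ contains $S$ and is invariant by the Markov property. Applying its definition to a basis shows that the products on $Z/S$ are bounded by a constant. With the lower bound above, this makes $Z/S$ neutral.

\smallskip\noindent\emph{The network part.} The function $g(i,\hat v)=\PP_i(\sup_t|\hat\Pi_t\hat v|\le M)$ is upper semicontinuous in $\hat v$, by Fatou's lemma. Let $\Omega_M=\{\sup_t|\hat\Pi_t\hat v|\le M\}$. By L\'evy's zero--one law, almost surely on $\Omega_M$,
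\[
g(\theta_t,\hat\Pi_t\hat v)\ge\PP_i(\Omega_M\mid\G_t)\longrightarrow1 .
\]
So every limit point $(j,\hat v')$ of $(\theta_t,\hat\Pi_t\hat v)$ has $g(j,\hat v')=1$, which implies $\hat v'\in Z_j/S_j$. Letting $M\to\infty$, we find that $\dist(\Pi_tv,Z_{\theta_t})\to0$ almost surely. This distance is bounded in $L^r$, so it also tends to zero in $L^1$. Thus the quotient $(F_t)$ of the system by $Z$ is $1$-stable. Condition \eqref{e:third} says that it is $(r+1)$-stable.

\smallskip\noindent\emph{Conclusion.} If the system is weakly $r$-boundable, then $(F_t)$ is $r$-stable by Lemmas~\ref{l:impulse} and~\ref{l:eigen}(b). If \eqref{e:third} holds, it is $r$-stable as well. In either case $S\subset Z\subset\R^d$ defines a random Jordan form with one chain $Z/S$ of length one. A free response with $z_t\to0$ in $L^r$ also has $y_t\to0$, and so starts in $S$. Hence only $y=0$ is removable, and the claim follows from Theorem~\ref{t:jordan}. If $Z=S$, the same observation gives $S=\R^d$, and the claim is immediate.
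\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cascade}]
\emph{Necessity.} By Lemma~\ref{l:impulse}, $V$ is finite. Changing the sign of one coordinate only changes the signs of some $\omega^l$. So $V$ is even in each coordinate. Let $\psi_l(M)$ be its value at the state with $z^l=M$ and all other coordinates zero, $0\le l\le n$. By convexity, $V(x)\ge\psi_l(|z^l|)$, and $\psi_l$ is convex and nondecreasing on $[0,\infty)$.

Let $l\ge1$, and take an optimal trajectory from this state. Replace its states and controls of index at least $l$ by their conditional expectations given the sequences $\omega^{l+1},\dots,\omega^n$, and replace the others by zero. The term $\omega_t^lz_t^{l-1}$ has conditional mean zero. The result is therefore again a trajectory with the same control bound, and it is optimal by Jensen's inequality. On it, $M/2\le z_t^l\le3M/2$ for $t\le N=\lfloor M/(4U)\rfloor$.

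For $l=n$ this gives $\psi_n(M)\ge cM^3$. For $l<n$, the martingale $\sum_{t<N}\omega_t^{l+1}z^l_t$ has $L^2$ and $L^4$ norms of order $M\sqrt N$, by (F2). By H\"older's inequality its $L^1$ norm is of the same order. The control changes $z_N^{l+1}$ by at most $M/2$. Hence \eqref{e:tail} and Jensen's inequality give, for large $M$,
\[
\psi_l(M)\ge\E\psi_{l+1}(|z_N^{l+1}|)\ge\psi_{l+1}(cM^{3/2}).
\]
A single step shows that $\psi_0(M)\ge\psi_1(M-2U)$. Together these bounds yield $V(x)\ge c|y|^\beta$ for large $|y|$. For bounded $|y|$ this follows from $V(x)\ge y^2$. Now \eqref{e:tail} and Lemma~\ref{l:eigen}(b), applied to the $y$-equation, give $\E|\mu_0|^\beta<1$.

\smallskip\noindent\emph{Sufficiency.} Take $\delta=1$. Call an adapted process $(v_t)$ \emph{$Q$-tame} if there is an adapted \emph{gauge} $g_t\ge1$ such that for all $t$ and $T$, conditionally on the history at $t$,
\begin{equation}\label{e:tame}
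\Bigl\|\Bigl(\sum_{s=t}^{t+T-1}v_s^2\Bigr)^{1/2}\Bigr\|_Q\le C(g_t+\sqrt T),\qquad
\|g_{t+T}\|_Q\le
\begin{cases}C(g_t+T)&\text{always},\\ e(T)\,T&\text{if }T\ge g_t,\end{cases}
\end{equation}
where $e$ is deterministic and $e(T)\to0$. Choose $Q_1>\beta$ with $\E|\mu_0|^{Q_1}<1$. With zero control, $y$ is $Q_1$-tame with gauge $1+|y_t|$. We prove the following claim: \emph{if $z^{l-1}$ is $Q$-tame with $Q>3$, then the $l$-th input can make $z=z^l$ bounded in mean square and $Q'$-tame for every $Q'\in[2,2Q/3)$.} Since $Q_1(2/3)^{n-1}>3$, the theorem then follows by induction on $l$.

Let $g$ be the gauge of $z^{l-1}$. At the start $\tau$ of a window put
\[
T=\bigl\lceil\max\{|z_\tau|/(pU),\ Kg_\tau,\ T_*\}\bigr\rceil,
\]
and send the constant input $u=-z_\tau/(pT)$ for $T$ steps. Then $z_{\tau+T}$ is the sum of the martingale differences $\omega_s^lz_s^{l-1}+(\nu_s-p)u+w_s^l$ over the window. By (F2) and \eqref{e:tame}, their largest partial sum has $L^Q$ norm at most $C(T/K+\sqrt T)$. The next window length therefore has $L^Q$ norm at most
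\[
C(T/K+\sqrt T)/(pU)+Ke(T)T+T_*+1\le T/2+T_*+1,
\]
if first $K$ and then $T_*$ are large. Lemma~\ref{l:window} gives $\sup_t\E z_t^2\le C\sup_t\E\,T(t)^2<\infty$.

For tameness put $G_t=T(t)+|z_t|+g_t$, and use the gauge $G_t^{3/2}$. Condition on the history at $t$. Let piece $0$ be the rest of the current window, and set $T_0=G_t$. Let pieces $1,2,\dots$ be the subsequent windows, with lengths $T_1,T_2,\dots$. By (F2) and \eqref{e:tame}, $\|T_1\|_Q\le CG_t$, and hence
\[
\|T_j\|_Q\le C(2^{-j}G_t+1)\qquad(j\ge0).
\]
For the same reason, conditionally on the start of piece $j$, the maximum of $|z|$ over the piece has $L^Q$ norm at most $CT_j$. So does $G_s$ at each instant $s$ of the piece. Only pieces with $j\le T$ meet $[t,t+T]$, so
\[
\Bigl\|\sum_{s=t}^{t+T-1}z_s^2\Bigr\|_{Q/3}\le C\sum_{j\le T}\|T_j\|_Q^3\le C(G_t^3+T).
\]
This is the first part of \eqref{e:tame} for $z$.

Next let $\alpha=3Q'/2<Q$ and fix $j_0\ge0$. The instant $t+T$ lies in a piece with $j\le j_0$ only if $T_0+\dots+T_{j_0}>T$. Splitting the pieces at $j_0$ and using H\"older's inequality, we get
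\[
\E G_{t+T}^\alpha\le CG_t^\alpha\Bigl(2^{-j_0}+(j_0+1)\,\PP(T_0+\dots+T_{j_0}>T)^{1-\alpha/Q}\Bigr)+CT .
\]
With $j_0=0$ this gives the first bound on the gauge. If $T\ge G_t^{3/2}$, then $G_t^\alpha\le T^{Q'}$, and Markov's inequality bounds the probability by $C(j_0+1)T^{-1/3}$. Letting $T$ and then $j_0$ tend to infinity gives $\E G_{t+T}^\alpha=o(T^{Q'})$, uniformly in the history. This is the second bound on the gauge.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:irr}]
An $r$-stable system needs no control. A neutral stabilizable system is strongly $r$-boundable by Theorem~\ref{t:jordan}. Conversely, let the system be weakly $r$-boundable and not $r$-stable. Then $\varrho_r=1$ by Theorem~\ref{t:nec}. The kernels of the seminorms in Lemma~\ref{l:eigen}(a), with $\beta=r$, form a proper invariant family, so the seminorms are norms. Hence the open loop is Lyapunov stable in the $r$-th mean and $S=\{0\}$. If $Z=\{0\}$, then \eqref{e:third} would contradict $\varrho_r=1$. So $Z=\R^d$, and the open loop is neutral.
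\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:fixed}]
The spectral radius of $A$ is at most $\varrho_r$, so the first claim follows from Theorem~\ref{t:nec}. Otherwise let $\xi$ be the Schur stable part of the plant. A real Jordan block on the unit circle acts by $z^k\mapsto Oz^k+z^{k-1}$, where $O$ is $\pm1$ or a rotation of the plane. In the coordinates $O^kz^k$ it has the form \eqref{e:jordan}. Finally, an $r$-stable system with bounded products is $q$-stable for every $q$, by dominated convergence, and so are its quotients.
\end{proof}

\end{document}
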